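# A one-label formula for the quantum query complexity of distribution testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical bounds for entropy estimation and distribution testing rest on Poissonization. If the probabilities of the labels are drawn independently, the error of the best test is governed by a product of affinities, one for each label. We prove the same statement for quantum queries.

We define an affinity $\mathsf A_T$ by a semidefinite program that involves a single label. Consider any two finitely supported product priors, with a blank symbol holding at least half of the mass. If the product of their affinities is small, $O(T)$ quantum queries distinguish them. If it is not, a small constant error requires $\Omega(T)$ queries. The constants are universal, and we assume nothing about the moments or the number of scales of the priors.

When all label probabilities are at most $1/(18T^2)$, we solve the program in closed form, up to a constant factor in $T$. We also prove a worst-case upper bound that loses a factor $O(\sqrt{\log n})$ on $n$ labels. It yields a one-label characterization of gap problems for every nonnegative additive functional, including the power sums that define Rényi entropies, up to this factor and constant slack in the parameters. It also yields an identity tester that is optimal up to this factor and a constant factor in the distance, for each reference distribution whose largest probability is at most $1/2$. Here the $5/7$-norm takes the role of the classical $2/3$-norm. All bounds concern queries only.

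## 1 Introduction

**Motivations.** Many tight classical lower bounds on the number of samples follow one recipe [17, 18, 19, 21]. One draws the probability of each label independently from one of two priors, and takes a Poisson number of samples. The label counts are then independent. Hence the Bhattacharyya affinity $B$ of the two experiments is a product over labels, and the best sum of the two error probabilities lies between $B^2/2$ and $B$. A question about $n$ labels has become a calculation about one. For functionals that are linear in the prior, convex duality turns the same calculation into an optimal estimator [8, 16].

Quantum distribution testing began with Bravyi, Harrow, and Hassidim [5]. Li and Wu [13] studied Rényi entropies of all orders in their model. They left polynomial gaps between upper and lower bounds, and asked whether classical ideas or the adversary method could narrow them. Later work gave nearly tight bounds for Shannon entropy [6], better Rényi estimators [22, 23], and better uniformity testers [7, 15]. Gilyén and Li [9] asked for a lower bound technique suited to coherent access to a distribution.

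Several general tools are now available.

- Belovs [3] showed that two *fixed* distributions at Hellinger distance $d$ take $\Theta(1/d)$ queries to distinguish. This does not cover mixtures.
- Sample-to-query lifting [20] gives the square root of a sample bound, which need not be tight. For uniformity it gives $n^{1/4}$, while the answer is $n^{1/3}$.
- Belovs [4] and Ambainis, Kokainis, and Vihrovs [1] developed methods that give tight lower bounds for $k$-distinctness.
- Closest to our work, Kayal, Magniez, Sen, and Szabó [11] proved quantum lower bounds from exactly matching moments of bounded multiplicities. They single out Poissonization as the classical step that fails, since one query touches all labels in superposition.

**Main question.** *Is the quantum query complexity of distinguishing two product priors nevertheless determined by a quantity that can be computed one label at a time?*

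**Distributions as oracles.** We use the model of [5, 13]. An oracle $O:[S]\to\{0,1,\dots,n\}$ *generates* the weight vector $x$ with $x_i=|O^{-1}(i)|/S$ for $i\in[n]$. The symbol $0$ is a blank that absorbs the remaining mass, so the weights can vary independently. An ordinary distribution is a weight vector with $\|x\|_1=1$.

The algorithm queries $O$ in superposition. It is told $S$, and its query bound must hold for every $S$. Its error on $x$ is its largest error on an oracle generating $x$. Our lower bounds use large $S$, so they do not imply the bounds of [1, 4, 11] for strings of a prescribed length.

A *law* is a finitely supported probability measure on the rationals in $[0,1]$. Given laws $\mu_i,\nu_i$ for $i\in[n]$, the task is to decide whether $x$ was drawn from $\bigotimes_i\mu_i$ or from $\bigotimes_i\nu_i$. Here $S$ ranges over the common multiples of all denominators. A draw is *legal* if $\|x\|_1\le1/2$. The *total error* is the sum of the two error probabilities, where an illegal draw counts as an error.

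**Our Results.** The one-label quantity is the following.

**Definition 1.1.** Let $\mu,\nu$ be laws supported in finite sets $U,V$, and let $T>0$. Put $X=\operatorname{diag}(\sqrt u)_{u\in U}$ and $Y=\operatorname{diag}(\sqrt v)_{v\in V}$. For a sequence $W_0,W_1,\dots$ of real $U\times V$ matrices, put
$$E_k=T(XW_k-W_{k+1}Y),\qquad E'_k=T(W_kY-XW_{k+1}).$$
The sequence is *feasible* if for all $k\ge0$,
$$W_k^\top W_k+E_k^\top E_k\preceq I,\qquad W_kW_k^\top+E'_kE_k'^\top\preceq I. \tag{1.1}$$
Define $\mathsf A_T(\mu,\nu)$ as the maximum of $\langle\sqrt\mu,W_0\sqrt\nu\rangle$ over feasible sequences, and let $\mathsf D_T=1-\mathsf A_T$.

The maximum exists by compactness. It lies in $[0,1]$, does not increase with $T$, and does not depend on the choice of $U,V$. Truncating at $k=\lceil T/\eta\rceil$ changes it by at most $\eta$ (see the proof of Lemma 2.2). It can therefore be approximated by a semidefinite program of size polynomial in $|U|,|V|,T,1/\eta$.

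**Theorem 1.1.** Let $\mu_i,\nu_i$ be any laws, let $T>0$, and put $\mathcal A=\prod_{i=1}^n\mathsf A_T(\mu_i,\nu_i)$. Let $\kappa$ be the sum of the probabilities of an illegal draw under the two priors.

- (a) For every $\delta\in(0,1/2)$, some algorithm with $O(T\delta^{-1}\log\delta^{-1})$ queries has total error at most $4\mathcal A+\kappa+\delta$.
- (b) There is a universal constant $C$ such that every algorithm with $Q$ queries has total error at least
$$1-\sqrt{1-(\mathcal A-CQ/T)_+^2}.$$

For example, let $\kappa=0$. If $\mathcal A\le1/20$, then $O(T)$ queries achieve total error $1/3$. Otherwise total error $10^{-4}$ requires $\Omega(T)$ queries.

Convex duality extends the algorithm to worst-case inputs. For a prior $\pi$ on weight vectors, let $\pi_i$ be its $i$-th marginal and let $\bar\pi=\frac1n\sum_i\pi_i$.

**Theorem 1.2.** Let $\mathcal X,\mathcal Y$ be sets of weight vectors, and let $0<\gamma\le1$. Suppose that all finitely supported priors $\pi$ on $\mathcal X$ and $\pi'$ on $\mathcal Y$ satisfy
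$$\sum_i\mathsf D_T(\pi_i,\pi'_i)\ge\gamma\qquad\text{or}\qquad n\,\mathsf D_T(\bar\pi,\bar\pi')\ge\gamma .$$
Then $O(T\sqrt{\log n}/\gamma)$ queries distinguish $\mathcal X$ from $\mathcal Y$ with worst-case error $1/3$.

So either there is a worst-case algorithm, or the marginals of some $\pi,\pi'$ give product priors with $\mathcal A>1-\gamma$. This is a characterization whenever those product priors nearly respect the promise. Section 4 carries this out for additive functionals and Rényi entropies.

For light labels the program has an explicit solution. Put $s_k=(\mathbb E_\mu u^{k+1}/\mathbb E_\mu u^k)^{1/2}$, with $s_k=0$ if $\mu$ is the point mass at $0$. Define $s'_k$ from $\nu$ in the same way. Let $\mathsf R_T(\mu,\nu)$ be the increasing limit, as $K\to\infty$, of the number $\delta_0$ given by $\delta_K=0$ and
$$\delta_k=T^2(s_k-s'_k)^2+T^2\min(s_k,s'_k)^2\,\delta_{k+1}^2\qquad(k<K). \tag{1.2}$$

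**Theorem 1.3.** If $\mu,\nu$ are supported in $[0,1/(18T^2)]$, then
$$\mathsf R_{T/2}(\mu,\nu)\le\mathsf D_T(\mu,\nu)\le\mathsf R_{3T}(\mu,\nu).$$

Together with Theorem 1.1, this is a quantum moment-matching theorem that allows approximate matching and has a converse.

Our last result is a quantum counterpart of the instance-optimal identity tester of Valiant and Valiant [19]. For a distribution $q$ on $[n]$, define
$$\rho_q(T)=\max\Big\{\sum_ie_i\ :\ 0\le e_i\le\min\Big(q_i,\frac{\sqrt{q_i}}T\Big),\quad \sum_{i:q_i>0}\frac{T^6e_i^8}{q_i^5}\le1\Big\}. \tag{1.3}$$

**Theorem 1.4.** There is a universal constant $C'$ such that the following holds for every known rational distribution $q$ and every $T\ge1$.

- $O(T\sqrt{\log n})$ queries to $p$ distinguish $p=q$ from $\|p-q\|_1\ge C'\rho_q(T)$.
- If $\max_iq_i\le1/2$, distinguishing $p=q$ from $\|p-q\|_1\ge\rho_q(T)/100$ requires $\Omega(T)$ queries.

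Hölder's inequality gives $\rho_q(T)\le T^{-3/4}(\sum_iq_i^{5/7})^{7/8}$, with equality when the individual caps in (1.3) are inactive. For uniform $q$ and small $\epsilon$, the lower bound is $\Omega(\min\{n^{1/3}/\epsilon^{4/3},\sqrt n/\epsilon\})$. This matches the algorithms of [7, 15].

| Problem | Classical samples | Quantum queries (this paper) |
|---|---|---|
| Two product priors | product of Poisson affinities | product of the $\mathsf A_T$ |
| Fixed laws, first differing moment $r$ | $\Theta(n^{1-1/r})$ | $\Theta(n^{\frac12-\frac1{2(2^r-1)}})$, cf. [11, 14] |
| Identity to $q$ at distance $\epsilon$ | $O(\lVert q\rVert_{2/3}/\epsilon^2)$ [19] | $O(\lVert q\rVert_{5/7}^{5/6}\,\epsilon^{-4/3}\sqrt{\log n})$ |

*Table 1: Classical and quantum bounds.*

**Techniques.** Both directions use the general adversary bound [10, 12], which for these problems is a program of exponential size. The content of Theorem 1.1 is that one may restrict it to adversary matrices that are tensor products over the labels.

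For the lower bound, we purify the input in the Fourier basis, as in Zhandry's compressed oracle [25]. The matrix $W_k$ compares the two priors on a label of which $k$ samples have been recorded. Different labels occupy orthogonal parts of the query register, so their contributions to one query add in squares. Condition (1.1) bounds this sum independently of $n$.

For the upper bound, the dual of (1.1) is a polynomial identity in one variable. We substitute for this variable the overlap between the preimages of a label under two oracles. Interpolating along a product over the labels then gives a dual adversary solution. Its tensor powers play the role of the stored tuples of equal elements in Belovs's $k$-distinctness algorithm [2]. The minimax step follows the classical idea of [8, 16].

**Open questions.** We do not know whether the factor $\sqrt{\log n}$ is necessary. Theorem 1.2 depends only on marginals, so it does not characterize arbitrary promise problems. It would be useful to have a closed form for $\mathsf D_T$ with heavy labels; in particular, we do not evaluate the program of Section 4. Gate-efficient versions of the algorithms are also open.

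**Notations.** We assume $n\ge2$ and write $z_+=\max(z,0)$. The vector $\sqrt\mu$ has entries $\sqrt{\mu(u)}$. Unmarked norms are Euclidean or operator norms. We write $P_\alpha(p)=\sum_ip_i^\alpha$, so the Rényi entropy is $H_\alpha(p)=\frac1{1-\alpha}\log P_\alpha(p)$. Implied constants are universal unless stated otherwise.

## 2 Master algorithm

This section proves Theorems 1.1(a) and 1.2 from three ingredients.

The **first** is the dual adversary bound. Let $M$ be a matrix indexed by $\mathcal O\times\mathcal O'$, where $\mathcal O,\mathcal O'$ are sets of oracles of length $S$. Consider the representations
$$M(O,O')=\mathbb E_{s\in[S]}\ \mathbf 1[O(s)\ne O'(s)]\,\langle\mathbf u_{O,s},\mathbf v_{O',s}\rangle .$$
Let $\|M\|_\Delta$ be the infimum over them of
$$\Big(\max_O\mathbb E_s\|\mathbf u_{O,s}\|^2\cdot\max_{O'}\mathbb E_s\|\mathbf v_{O',s}\|^2\Big)^{1/2}.$$
Direct sums show that $\|\cdot\|_\Delta$ is subadditive. Tensor products show that multiplying $M$ entrywise by $\langle\xi_O,\xi'_{O'}\rangle$ multiplies $\|M\|_\Delta$ by at most $\max\|\xi_O\|\cdot\max\|\xi'_{O'}\|$.

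**Fact 2.1 ([12]).** Let $J$ be the all-ones matrix. Then $O(\|J\|_\Delta)$ quantum queries distinguish $\mathcal O$ from $\mathcal O'$ with error $1/3$.

The **second** ingredient is the dual of Definition 1.1. A *certificate* on $U\times V$ consists of finitely many real vector-valued functions $a_k,g_k$ on $U$ and $b_k,h_k$ on $V$ such that, for all $u\in U$, $v\in V$ and $c\in\mathbb R$,
$$1=\sum_{k\ge0}c^k\Big[\langle a_k(u),b_k(v)\rangle+T(\sqrt u-c\sqrt v)\langle g_k(u),b_k(v)\rangle+T(\sqrt v-c\sqrt u)\langle a_k(u),h_k(v)\rangle\Big]. \tag{2.1}$$
Write $a=\bigoplus_ka_k$, and similarly for $g,b,h$. The *costs* of the certificate are
$$\phi(u)=\|a(u)\|^2+\|g(u)\|^2,\qquad\phi'(v)=\|b(v)\|^2+\|h(v)\|^2.$$
The attainable pairs $(\phi,\phi')$ form a convex set, by taking weighted direct sums. This set is also invariant under $(\phi,\phi')\mapsto(r\phi,\phi'/r)$ for $r>0$.

**Lemma 2.2.** For all laws $\mu$ on $U$ and $\nu$ on $V$, and every $\eta>0$, some certificate has both $\mathbb E_\mu\phi$ and $\mathbb E_\nu\phi'$ at most $\mathsf A_T(\mu,\nu)+\eta$.

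The **third** ingredient combines certificates $(a^i,g^i,b^i,h^i)$, one for each label $i$. For $0<t\le1$, put
$$N_t(x)=\prod_j\big(1-t+t\|a^j(x_j)\|^2\big),\qquad L_t(x)=\frac1t\sum_i\|g^i(x_i)\|^2\prod_{j\ne i}\big(1-t+t\|a^j(x_j)\|^2\big).$$
Define $N'_t(y)$ and $L'_t(y)$ in the same way from $b^i$ and $h^i$.

**Lemma 2.3.** Let $\omega,\omega'$ be positive functions on $(0,1]$. Suppose that all $x\in\mathcal X$ and $y\in\mathcal Y$ satisfy $N_1(x),N'_1(y)\le1-\gamma$ and
$$\int_0^1\omega L_t(x)\,dt,\ \int_0^1\omega'L'_t(y)\,dt\le B_1,\qquad\int_0^1\frac{N'_t(y)}{\omega}\,dt,\ \int_0^1\frac{N_t(x)}{\omega'}\,dt\le B_2.$$
Then $O(T\sqrt{B_1B_2}/\gamma)$ queries distinguish $\mathcal X$ from $\mathcal Y$.

We first deduce the two theorems and then prove the lemmas. Both deductions use one estimate. Suppose that $\sum_i\phi_i(x_i)\le n+1$, and put $G=\sum_i\|g^i(x_i)\|^2$. The inequality $1+z\le e^z$ gives
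$$N_t(x)\le e,\qquad L_t(x)\le e^2\,\frac{Ge^{-tG}}t. \tag{2.2}$$
The same holds for the primed quantities.

*Proof of Theorem 1.1(a).* Apply Lemma 2.2 to each pair $(\mu_i,\nu_i)$. Choose $\eta\le1/n$ so small that $\prod_i(\mathsf A_T(\mu_i,\nu_i)+\eta)\le\mathcal A+\delta/8$. By independence, $\mathbb EN_1(x)$ and $\mathbb EN'_1(y)$ are at most $\mathcal A+\delta/8$.

Each term of $N_t$ and $L_t$ is a product over distinct labels. So (2.2) also holds for $\mathbb EN_t$ and $\mathbb EL_t$, with $G=\sum_i\mathbb E\|g^i(x_i)\|^2$. Take $\omega(t)=\sqrt{t/G}\,e^{tG/2}$, or $\omega=1$ if $G=0$. For $G>0$,
$$\int_0^\infty\sqrt{G/t}\;e^{-tG/2}\,dt=\sqrt{2\pi}.$$
Hence in either case $\int\omega L_t(x)\,dt$ and $\int N'_t(y)\,\omega^{-1}dt$ have expectation $O(1)$. Choose $\omega'$ symmetrically.

Let $\mathcal X$ consist of the legal $x$ in the support of the first prior for which $N_1(x)\le1/2$ and both integrals involving $x$ are at most $C_0/\delta$. Define $\mathcal Y$ likewise. For a large constant $C_0$, Markov's inequality shows that a draw is legal but outside its set with probability at most $2\mathcal A+\delta/4+\delta/8$. Lemma 2.3 distinguishes the two sets with $O(T/\delta)$ queries. Repeating $O(\log\delta^{-1})$ times reduces the error on them to $\delta/8$. Adding the errors under the two priors proves the claim. ∎

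*Proof of Theorem 1.2.* Fix $S$. Only finitely many weight vectors remain, and we take $U=V=\{0,1/S,\dots,1\}$.

Let $\pi,\pi'$ be any priors. Under the first alternative, apply Lemma 2.2 to each pair of marginals. Under the second, apply it to $(\bar\pi,\bar\pi')$ and use that certificate for every label. In both cases the expectation of
$$\tfrac12\sum_i\big(\phi_i(x_i)+\phi'_i(y_i)\big)$$
can be made at most $n-\gamma$ plus an arbitrarily small amount.

This expectation is bilinear in the costs and in the pair of priors. The minimax theorem therefore gives one family of certificates with
$$\max_{x\in\mathcal X}\sum_i\phi_i(x_i)+\max_{y\in\mathcal Y}\sum_i\phi'_i(y_i)\le2n-\gamma .$$
Rescaling replaces both maxima by their geometric mean, which is at most $n-\gamma/2$. Then $N_1(x),N'_1(y)\le e^{-\gamma/2}\le1-\gamma/3$.

Now $G$ depends on $x$, but $G\le n$. Take $\omega(t)=\omega'(t)=\max(t,\sqrt{t/n})$. By (2.2),
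$$\int_0^1\omega L_t\,dt\le e^2\int_0^\infty\Big(1+\frac1{\sqrt{nt}}\Big)Ge^{-tG}dt\le e^2(1+\sqrt\pi),\qquad\int_0^1\frac{N_t}{\omega}\,dt\le e(2+\log n).$$
The primed bounds are identical, and Lemma 2.3 applies. ∎

### 2.1 Obtain certificates by duality

*Proof of Lemma 2.2.* Let $\mathsf A^{(K)}$ be the value of the program with variables $W_0,\dots,W_K$, the constraints (1.1) for $k<K$, and $\|W_K\|\le1$. Its constraints say that the matrices
$$\begin{pmatrix}W_k\\E_k\end{pmatrix},\quad\begin{pmatrix}W_k&E'_k\end{pmatrix}\quad(k<K),\qquad W_K \tag{2.3}$$
have norm at most $1$.

Replace $W_k$ by $(1-k/K)_+W_k$. For $k<K$, this turns $E_k$ into $(1-k/K)E_k+(T/K)W_{k+1}Y$, and similarly for $E'_k$. Dividing by $1+T/K$ gives a feasible infinite sequence. Thus
$$\mathsf A_T\le\mathsf A^{(K)}\le(1+T/K)\mathsf A_T.$$

By the Hahn–Banach theorem, the functional $\langle\sqrt\mu,W_0\sqrt\nu\rangle$ is a sum of trace inner products of the matrices (2.3) with fixed matrices whose trace norms add up to $\mathsf A^{(K)}$. Write each fixed matrix as a table of inner products between row vectors and column vectors. By the singular value decomposition, we can make the squared norms on each side add up to its trace norm. Name these vectors as follows.

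- For the first type in (2.3), the rows give $\dot a_k(u)$ and $\dot g_k(u)$, and the columns give $\dot b_k(v)$.
- For the second type, the rows give $\ddot a_k(u)$, and the columns give $\ddot b_k(v)$ and $\ddot h_k(v)$.
- For the last matrix, the rows give $a_K(u)$ and the columns give $b_K(v)$.

For $k<K$, set $a_k=\dot a_k\oplus\ddot a_k$, $b_k=\dot b_k\oplus\ddot b_k$, $g_k=\dot g_k\oplus0$ and $h_k=0\oplus\ddot h_k$. Set $g_K=h_K=0$.

Evaluate the functional on the sequence whose $k$-th matrix has the single entry $c^k$ in position $(u,v)$. The result is (2.1) with $\sqrt{\mu(u)\nu(v)}$ on the left. If $\mu,\nu$ have full support, divide the vectors at $u$ by $\sqrt{\mu(u)}$ and those at $v$ by $\sqrt{\nu(v)}$. This gives a certificate with $\mathbb E_\mu\phi=\mathbb E_\nu\phi'=\mathsf A^{(K)}$, and we take $K$ large.

In general, first mix $\mu$ and $\nu$ with the uniform laws on $U$ and $V$, with weight $\eta'$. The expected costs under $\mu,\nu$ are at most $(1-\eta')^{-1}$ times those under the mixtures. Since $\mathsf A_T$ is continuous in $(\sqrt\mu,\sqrt\nu)$, a small $\eta'$ suffices. ∎

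### 2.2 Combine the labels

*Proof of Lemma 2.3.* Let $O,O'$ generate $x\in\mathcal X$ and $y\in\mathcal Y$. Let $\xi_i,\xi'_i\in\mathbb R^S$ be the normalized indicator vectors of $O^{-1}(i)$ and $O'^{-1}(i)$, taken to be zero for an empty preimage. Put
$$c_i=\langle\xi_i,\xi'_i\rangle,\qquad o_i=\Pr_s[O(s)=O'(s)=i].$$
Then $\sqrt{x_i}-c_i\sqrt{y_i}=(x_i-o_i)/\sqrt{x_i}$, where the right side is read as $0$ if $x_i=0$. The same holds with $x$ and $y$ exchanged. Define
$$\mathbf a_i=\bigoplus_ka^i_k(x_i)\otimes\xi_i^{\otimes k},\qquad\mathbf b_i=\bigoplus_kb^i_k(y_i)\otimes\xi_i'^{\otimes k}.$$
Define $\mathbf g_i$ like $\mathbf a_i$, and $\mathbf h_i$ like $\mathbf b_i$. The vectors $\mathbf a_i,\mathbf g_i$ depend only on $O$, and $\mathbf b_i,\mathbf h_i$ only on $O'$. Identity (2.1) at $c=c_i$ reads
$$1-\langle\mathbf a_i,\mathbf b_i\rangle=T\,\frac{x_i-o_i}{\sqrt{x_i}}\langle\mathbf g_i,\mathbf b_i\rangle+T\,\frac{y_i-o_i}{\sqrt{y_i}}\langle\mathbf a_i,\mathbf h_i\rangle. \tag{2.4}$$

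Let $P(O,O')=\prod_i\langle\mathbf a_i,\mathbf b_i\rangle$. To interpolate between $1$ and $P$, put
$$\mathbf a_i^t=\sqrt{1-t}\oplus\sqrt t\,\mathbf a_i,\qquad\mathbf b_i^t=\sqrt{1-t}\oplus\sqrt t\,\mathbf b_i,\qquad\mathbf g_i^t=0\oplus\mathbf g_i/\sqrt t.$$
Differentiating $\prod_j\langle\mathbf a^t_j,\mathbf b^t_j\rangle$ in $t$ gives
$$1-P=\int_0^1\sum_i\big(1-\langle\mathbf a_i,\mathbf b_i\rangle\big)\prod_{j\ne i}\langle\mathbf a_j^t,\mathbf b_j^t\rangle\,dt .$$
Substituting (2.4) splits this as $M+M'$, one matrix for each term on its right side.

Observe that $x_i-o_i=\Pr_s[O(s)=i\ne O'(s)]$. Therefore
$$M(O,O')=T\,\mathbb E_s\,\mathbf 1[O(s)\ne O'(s)]\int_0^1\langle\mathbf u^t_{O,s},\mathbf v^t_{O'}\rangle\,dt,$$
where, for $i=O(s)\ne0$,
$$\mathbf u^t_{O,s}=\sqrt{\frac{\omega(t)}{x_i}}\ \mathbf a_1^t\otimes\cdots\otimes\mathbf g_i^t\otimes\cdots\otimes\mathbf a_n^t,\qquad\mathbf v^t_{O'}=\frac1{\sqrt{\omega(t)}}\bigotimes_j\mathbf b_j^t.$$
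We set $\mathbf u^t_{O,s}=0$ when $O(s)=0$. Averaging over $s$ cancels the factor $1/x_i$, so
$$\mathbb E_s\|\mathbf u^t_{O,s}\|^2\le\omega(t)L_t(x),\qquad\|\mathbf v^t_{O'}\|^2\le N'_t(y)/\omega(t).$$
Viewing these as square-integrable functions of $t$ gives $\|M\|_\Delta\le T\sqrt{B_1B_2}$. The same bound holds for $M'$.

Finally, $P$ is a table of inner products of vectors whose squared norms are at most $1-\gamma$. With entrywise products and powers, $J=(M+M')\sum_{r\ge0}P^r$. Hence $\|J\|_\Delta\le2T\sqrt{B_1B_2}/\gamma$, and Fact 2.1 finishes the proof. ∎

## 3 A closed formula for light labels

Define unit vectors by $\psi_0=\sqrt\mu$ and $X\psi_k=s_k\psi_{k+1}$. If $\mu$ is the point mass at $0$, take $\psi_k=\psi_0$. Since $\langle\psi_k,X\psi_{k+1}\rangle=s_k$ and $\|X\psi_{k+1}\|=s_{k+1}$, we have
$$X\psi_{k+1}=s_k\psi_k+r_k,\qquad r_k\perp\psi_k,\qquad\|r_k\|^2=s_{k+1}^2-s_k^2. \tag{3.1}$$
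Define $\psi'_k$ and $r'_k$ from $\nu$ in the same way. Write $\sigma_k=\min(s_k,s'_k)$.

The next lemma does not require light labels. We use it again in Section 5.

**Lemma 3.1.** Suppose that $2T^2\|r_k\|^2\le1$ and $2T^2\|r'_k\|^2\le1$ for all $k$. Let $\delta_k\in[0,1]$ be such that, for each $k$, either $\delta_k=\delta_{k+1}=1$ or
$$\delta_k\ge4T^2\big[(s_k-s'_k)^2+\sigma_k^2(\delta_{k+1}-\delta_k)^2\big]. \tag{3.2}$$
Then $\mathsf D_T(\mu,\nu)\le\delta_0$.

*Proof.* Put $w_k=1-\delta_k$ and $W_k=w_k\psi_k\psi_k'^\top$. The objective value is $1-\delta_0$, so we only need feasibility. If $w_k=w_{k+1}=0$, the $k$-th constraints are trivial.

Otherwise, let $z_k=w_ks_k-w_{k+1}s'_k$. By (3.1),
$$E_k=T\psi_{k+1}(z_k\psi'_k-w_{k+1}r'_k)^\top.$$
It follows that
$$W_k^\top W_k+E_k^\top E_k\preceq(w_k^2+2T^2z_k^2)\,\psi'_k\psi_k'^\top+2T^2r'_kr_k'^\top .$$
We have $|z_k|\le|s_k-s'_k|+\sigma_k|w_k-w_{k+1}|$. So (3.2) gives $2T^2z_k^2\le\delta_k\le1-w_k^2$. Since $r'_k\perp\psi'_k$, the first constraint in (1.1) holds. The second is symmetric. ∎

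*Proof of Theorem 1.3.* By the support assumption, each of $s_k^2$, $s_k'^2$, $\|r_k\|^2$ and $\|r'_k\|^2$ is at most $1/(18T^2)$.

The **first** step is the upper bound. Let $\delta_k$ be the limiting solution of (1.2) with $3T$ in place of $T$. Induction on the truncations gives $\delta_k\le1$. Since $(\delta_{k+1}-\delta_k)^2\le\delta_{k+1}^2+\delta_k^2$, the right side of (3.2) is at most $\frac49\delta_k+\frac29\delta_k^2\le\delta_k$. Lemma 3.1 gives $\mathsf D_T\le\mathsf R_{3T}$.

The **second** step is the lower bound. Take an optimal sequence. Put $w_k=\langle\psi_k,W_k\psi'_k\rangle$ and $d_k=1-w_k\in[0,2]$, so that $d_0=\mathsf D_T$. Fix $k$. Exchanging $\mu$ and $\nu$ and transposing if necessary, assume $s_k\ge s'_k$.

Write $W_k\psi'_k=w_k\psi_k+\chi$ with $\chi\perp\psi_k$. By (1.1),
$$\|\chi\|^2+\|E_k\psi'_k\|^2\le1-w_k^2\le2d_k.$$
By (3.1),
$$\langle\psi_{k+1},E_k\psi'_k\rangle=T\big(s_kw_k-s'_kw_{k+1}+\langle r_k,\chi\rangle\big).$$
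Cauchy–Schwarz now gives $T|s_kw_k-s'_kw_{k+1}|\le\sqrt{2d_k(1+1/18)}\le\frac32\sqrt{d_k}$. Moreover,
$$s_kw_k-s'_kw_{k+1}=(s_k-s'_k)+s'_kd_{k+1}-s_kd_k,\qquad Ts_kd_k\le\tfrac13\sqrt{d_k}.$$
Therefore $T(|s_k-s'_k|+\sigma_kd_{k+1})\le2\sqrt{d_k}$. Squaring,
$$d_k\ge(T/2)^2\big[(s_k-s'_k)^2+\sigma_k^2d_{k+1}^2\big].$$
By downward induction, $d_0$ is at least every truncation of (1.2) at $T/2$. ∎

**Corollary 3.2.** Fix two distinct laws, and let $r$ be the first order at which their moments differ. Draw $n$ values independently from one of them and divide by $2n$ to obtain $x$. For large $n$, deciding which law was used with total error $1/3$ takes $\Theta(n^{\frac12-\frac1{2(2^r-1)}})$ queries. The constants depend on the two laws.

*Proof.* Every draw is legal. Let $\lambda=T^2/n\le1/9$. For $k<r-1$ we have $s_k=s'_k=\Theta(n^{-1/2})$, while $|s_{r-1}-s'_{r-1}|=\Theta(n^{-1/2})$. So (1.2) gives $\delta_{r-1}=\Theta(\lambda)$ and $\delta_k=\Theta(\lambda\delta_{k+1}^2)$ for $k<r-1$. Hence $\mathsf D_T=\Theta(\lambda^{2^r-1})$. Apply Theorem 1.1 with $n\lambda^{2^r-1}$ equal to a large and to a small constant. ∎

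This exponent is known from multi-collision finding [14] and from the lower bound of [11]. The corollary shows that every pair of laws attains it.

## 4 Application: additive functionals and Rényi entropy

Let $f:[0,1]\to[0,\infty)$ be arbitrary, and let $F(x)=\sum_if(x_i)$. The problem $\mathrm{Gap}(m,\theta_0,\theta_1)$ is to distinguish $F(x)\le\theta_0$ from $F(x)\ge\theta_1$ with worst-case error $1/3$, given that $\|x\|_1\le m$.

Let $T^*$ be the supremum of those $T$ for which some laws $\mu,\nu$, both with mean at most $m/n$, satisfy
$$\mathbb E_\mu f\le\frac{\theta_0}n,\qquad\mathbb E_\nu\min(f,\theta_1)\ge\frac{\theta_1}n,\qquad\mathsf D_T(\mu,\nu)<\frac1{1000n}. \tag{4.1}$$
Put $T^*=0$ if there is no such $T$.

**Theorem 4.1.** Let $0<m\le1/200$ and $0\le200\,\theta_0<\theta_1$. Then $\mathrm{Gap}(m,\theta_0,\theta_1)$ can be solved with $O((T^*+1)\sqrt{\log n})$ queries, and $\mathrm{Gap}(100m,100\theta_0,\theta_1/2)$ requires $\Omega(T^*)$ queries.

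*Proof.* If $F(y)\ge\theta_1$, then $\sum_i\min(f(y_i),\theta_1)\ge\theta_1$. So for any priors $\pi,\pi'$ on the two cases, the laws $\bar\pi,\bar\pi'$ satisfy the mean bound and the first two conditions of (4.1). For $T>T^*$ they must violate the third, and Theorem 1.2 applies.

Conversely, let $\mu,\nu,T$ be as in the definition of $T^*$. The priors $\mu^{\otimes n}$ and $\nu^{\otimes n}$ have $\mathcal A\ge0.999$. By Markov's inequality, a draw from the first has $\|x\|_1\le100m$ and $F(x)\le100\theta_0$ with probability at least $0.98$.

Under the second prior, $\sum_i\min(f(x_i),\theta_1)$ has mean $M\ge\theta_1$ and variance at most $\theta_1M\le M^2$. By the Paley–Zygmund inequality, it is at least $\theta_1/2$ with probability at least $1/8$. Including the mass bound, the promise holds with probability at least $0.115$.

An algorithm for the second gap problem, amplified to error $0.01$, thus has total error at most $0.925$. Theorem 1.1(b) forces $0.999-CQ/T\le0.998$, so $Q=\Omega(T)$. ∎

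**Corollary 4.2.** Fix $\alpha\in(0,\infty)$ with $\alpha\ne1$. Take
$$f(t)=t^\alpha,\qquad m=1/200,\qquad\theta_0=m^\alpha\theta,\qquad\theta_1=1000\,\theta.$$
Let $T_\alpha(n)$ be the supremum of $T^*$ over $\theta\ge\min(1,n^{1-\alpha})$. Then:

- $H_\alpha$ on $n$ labels can be estimated within an additive constant, depending only on $\alpha$, with $(T_\alpha(n)+1)\operatorname{polylog}n$ queries.
- Estimating $H_\alpha$ on $2n$ labels within $(\log2)/|1-\alpha|$ requires $\Omega(T_\alpha(n))$ queries.

*Proof.* Padding an oracle for $p$ with blanks gives an oracle for $mp$. So Theorem 4.1 distinguishes $P_\alpha(p)\le\theta$ from $P_\alpha(p)\ge1000\cdot200^\alpha\,\theta$. Run this test, with amplification, at $O_\alpha(\log n)$ dyadic thresholds.

For the lower bound, turn $x$ into a distribution $p$. If $\alpha<1$, treat the blank as one new label. If $\alpha>1$, spread it evenly over $n$ new labels. In both cases $F(x)\le P_\alpha(p)\le F(x)+\theta$. The two cases of the second gap problem then give $P_\alpha(p)\le101\theta$ and $P_\alpha(p)\ge500\theta$. An approximation of $P_\alpha$ within a factor of $2$ separates them. ∎

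## 5 Application: instance-optimal identity testing

We prove Theorem 1.4 by bounding $\mathsf D_T$ from both sides when one law is a point mass.

### 5.1 Upper bound

**Lemma 5.1.** Let $\mu$ be the point mass at $u>0$, let $\nu$ be any law, and let $D=\mathsf D_T(\mu,\nu)$. There is a number $e\ge0$ such that
$$e\le\min(u,2\sqrt u/T),\qquad T^6e^8/u^5=O(D),$$
and, for every $\epsilon>0$,
$$\mathbb E_{v\sim\nu}\min((u-v)_+,\epsilon)\le2e+4\epsilon D.$$

*Proof.* Take $U=\{u\}$, so that an optimal sequence consists of rows $W_k=w_k^\top$. Put $z=T\sqrt u$, $Z=TY$, and
$$c_k=zw_k-Zw_{k+1},\qquad c'_k=Zw_k-zw_{k+1},\qquad d_k=1-\|w_k\|^2 .$$
The second constraint in (1.1) says $\|c'_k\|^2\le d_k$. The first says $w_kw_k^\top+c_kc_k^\top\preceq I$. It gives $\|c_k\|\le1$ and, when evaluated at $w_k$, $\langle w_k,c_k\rangle^2\le d_k$. Since $\langle\sqrt\nu,w_0\rangle=1-D$, we also have $d_0\le2D$ and $\|\sqrt\nu-w_0\|^2\le2D$.

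Expanding the definitions gives
$$z(d_1-d_0)=\langle w_0,c_0\rangle+\langle w_1,c'_0\rangle,$$
$$\|c_0\|^2=z\big(\langle w_0,c_0\rangle-\langle w_1,c'_0\rangle-\langle w_1,c_1\rangle+\langle w_2,c'_1\rangle\big)+\|c'_1\|^2.$$
Consequently,
$$d_1\le d_0+2\sqrt{d_0}/z,\qquad\|c_0\|^2\le2z\big(\sqrt{d_0}+\sqrt{d_1}\big)+d_1. \tag{5.1}$$

Let $e$ be the norm of the vector with entries $(u-v)_+w_0(v)$, and write $e=\zeta\sqrt u/T$. Clearly $e\le u$, which means $\zeta\le z$. Restrict the identity $(z^2-Z^2)w_0=zc_0-Zc'_0$ to the coordinates $v\le u$. This gives
$$\zeta\le\|c_0\|+\sqrt{d_0}\le2.$$

The claim $T^6e^8/u^5=O(D)$ is the same as $\zeta^8=O(z^2D)$. If $D\ge\min(z^6,z^{-2})$, it follows from $\zeta\le\min(z,2)$. Otherwise put $\tau=\sqrt D/z$. From $D\le z^{-2}$ and (5.1) we get $d_0,d_1=O(\tau)$. From $D\le z^6$ we get $\tau\le z\sqrt\tau$. So (5.1) gives
$$\zeta^2=O(z\sqrt\tau)=O\big((z^2D)^{1/4}\big),$$
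as required.

Finally, let $h(v)=\min((u-v)_+,\epsilon)$. Then
$$\mathbb E_\nu h\le2\sum_vh(v)w_0(v)^2+2\epsilon\|\sqrt\nu-w_0\|^2\le2e+4\epsilon D.\qquad∎$$

Now let $\mathcal X=\{q\}$, and let $\mathcal Y$ be the set of distributions $p$ with $\|p-q\|_1\ge2\epsilon$. Each such $p$ has $\sum_i\min((q_i-p_i)_+,\epsilon)\ge\epsilon$.

Take any prior on $\mathcal Y$. Let $D_i$ be the value of $\mathsf D_T$ between the point mass at $q_i$ and the $i$-th marginal. Suppose that $\sum_iD_i<1/8$. Lemma 5.1 gives numbers $e_i$ which, after division by a universal constant, are feasible in (1.3). Hence
$$\epsilon\le2\sum_ie_i+4\epsilon\sum_iD_i\le O(\rho_q(T))+\epsilon/2 .$$
This is impossible when $2\epsilon=C'\rho_q(T)$ and $C'$ is large. So Theorem 1.2 applies with $\gamma=1/8$, which proves the first part of Theorem 1.4.

### 5.2 Lower bound

Choose rational $e_i$ that are feasible in (1.3) and satisfy $\sum_ie_i\ge0.8\,\rho_q(T)$. Let $\mu_i$ be the point mass at $q_i/4$. Let $\nu_i$ be the law of $q_i/4+\chi_ie_i/10$, where $\chi_i$ is a uniform sign. Every draw is legal.

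The **first** step is to bound the affinity. Fix $i$ with $e_i>0$, and put
$$u=q_i/4,\qquad e=e_i/10,\qquad\lambda=T^2u,\qquad\theta=T^2e^2/u\le1/25,\qquad\beta=\theta^2/\lambda.$$
Here $s_k=\sqrt u$ for all $k$, and $s'_0=\sqrt u$. The increment $s_{k+1}'^2-s_k'^2$ is the variance divided by the mean of the law proportional to $v^k\nu_i(v)$. It therefore lies in $[0,e^2/u]$. So the first hypothesis of Lemma 3.1 holds, $\sigma_k=\sqrt u$, and $T^2(s_k-s'_k)^2\le\beta k^2$.

Take $\delta_k=\min(1,\,256\lambda\beta^2+8\beta k^2)$. The right side of (3.2) is at most
$$4\beta k^2+256\lambda\beta^2(2k+1)^2 .$$
For $k=0$ this equals $256\lambda\beta^2$. For $k\ge1$ it is at most $(4+2304\,\theta^2)\beta k^2\le8\beta k^2$. Thus (3.2) holds whenever $\delta_k<1$, and $\delta_k=1$ implies $\delta_{k+1}=1$. Lemma 3.1 gives
$$\mathsf D_T(\mu_i,\nu_i)\le256\lambda\beta^2=\frac{2^{18}}{10^8}\cdot\frac{T^6e_i^8}{q_i^5}.$$
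Summing over $i$ shows that $\mathcal A\ge0.99$.

The **second** step is a reduction. Replace each blank by a sample from $q$, using an additional seed. With two queries per query, this gives an oracle for $p=x+(1-\|x\|_1)q$. Under the first prior, $p=q$. Under the second,
$$10(p_i-q_i)=\chi_ie_i(1-q_i)-q_i\sum_{j\ne i}\chi_je_j .$$
Given the other signs, this has absolute value at least $e_i/2$ with probability at least $1/2$. So with probability at least $1/3$, the indices where this happens carry at least a quarter of $\sum_ie_i$. In that event,
$$\|p-q\|_1\ge\frac1{80}\sum_ie_i\ge\frac{\rho_q(T)}{100}.$$

A tester amplified to error $0.01$ therefore has total error below $0.7$. Theorem 1.1(b) gives $Q=\Omega(T)$, which completes the proof of Theorem 1.4. ∎

## 6 Quantum lower bounds

This section proves Theorem 1.1(b). It uses only Definition 1.1.

### 6.1 Reduction to a unitary sampler

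A *sampler* for $x$ is a unitary $\mathcal U$ on a space whose basis states carry symbols from $\{0,\dots,n\}$. We require that measuring $\mathcal U|\bot\rangle$, for a fixed state $|\bot\rangle$, yields each symbol $i\ge1$ with probability $x_i$. This is the purified access of [9].

**Lemma 6.1.** Fix a $Q$-query algorithm for oracles of length $S$. There is an algorithm with $2Q$ uses of $\mathcal U$ and $\mathcal U^\dagger$ whose error on any sampler for $x$ is at most the original error on $x$ plus $O(Q^3/S)$. This holds for every $x$ that can be generated at length $S$.

*Proof.* If $O$ generates $x$, so does its composition with a random permutation of $[S]$. A $Q$-query algorithm distinguishes a random permutation of $[S]$ from a random function with advantage $O(Q^3/S)$ [24]. So up to this error, we may run the algorithm on an oracle with independent entries of law $(1-\|x\|_1,x_1,\dots,x_n)$.

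To simulate that oracle, keep $S$ registers, initially in state $|\bot\rangle$. Controlled on the query $s$, apply $\mathcal U$ to register $s$, add its symbol to the answer register, and apply $\mathcal U^\dagger$. Controlled swaps implement this with one use of each.

This operation equals the controlled addition conjugated by $\mathcal U^{\otimes S}$, and the conjugations cancel between consecutive queries. The algorithm thus behaves as if the registers had been prepared in $(\mathcal U|\bot\rangle)^{\otimes S}$ and only read in the standard basis. That is an oracle with independent entries. ∎

Conversely, one oracle query implements a sampler. So Theorem 1.1 also holds for purified access.

### 6.2 A product adversary

*Proof of Theorem 1.1(b).* We construct random samplers and an operator that nearly commutes with them.

**The samplers.** Let $R=\lceil T^2\rceil$. Choose independent uniform phases $\vartheta_{i,r}$ for $i\in[n]$ and $r\in[R]$. On $\mathbb C|\bot\rangle\oplus(\mathbb C^n\otimes\mathbb C^R)$, define
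$$|z\rangle=\sum_{i,r}\sqrt{x_i/R}\;e^{\mathrm i\vartheta_{i,r}}|i,r\rangle,\qquad H=|z\rangle\langle\bot|+|\bot\rangle\langle z|.$$
The state $|i,r\rangle$ carries the symbol $i$, and $|\bot\rangle$ carries $0$.

Fix a smooth, odd, compactly supported real function $\varphi$ that equals $\arcsin$ on $[-2^{-1/2},2^{-1/2}]$. Let $\mathcal U=e^{-\mathrm i\varphi(H)}$. This is unitary for every draw. For a legal draw,
$$\mathcal U|\bot\rangle=\sqrt{1-\|x\|_1}\,|\bot\rangle-\mathrm i|z\rangle,$$
so $\mathcal U$ is a sampler for $x$.

**One label.** Purify the weight and the phases of label $i$, using the Fourier basis for the phases. Under the first prior, the purifying space is $\mathcal K_0=\mathbb C^U\otimes\ell^2(\mathbb Z^R)$, with initial state $\sqrt{\mu_i}\otimes|0\rangle$. The part of $|z\rangle$ that belongs to this label becomes the operator
$$Z_0:\ |u\rangle|m\rangle\ \mapsto\ \sqrt{u/R}\,\sum_r|r\rangle|u\rangle|m+1_r\rangle,$$
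where $1_r$ is the $r$-th unit vector. Define $\mathcal K_1$ and $Z_1$ in the same way for the second prior.

Take an optimal sequence $(W_k)$ for $(\mu_i,\nu_i)$. Write $m\ge0$ if all entries of $m$ are nonnegative, and let $|m|$ be their sum. Define
$$\mathbf W_i=\sum_{m\ge0}W_{|m|}\otimes|m\rangle\langle m|,\qquad\mathbf E_i=T(Z_0\mathbf W_i-\mathbf W_iZ_1),$$
where $\mathbf W_i:\mathcal K_1\to\mathcal K_0$ acts as the identity on the register $|r\rangle$. We claim that
$$\mathbf W_i^\dagger\mathbf W_i+\mathbf E_i^\dagger\mathbf E_i\preceq I. \tag{6.1}$$

The pair $(r,m+1_r)$ determines $m$, so the left side is block diagonal in $m$. There are two cases.

- If $m\ge0$, the block is $W_k^\top W_k+E_k^\top E_k$ with $k=|m|$. It is at most $I$ by (1.1).
- Otherwise $\mathbf W_i$ vanishes on the block, and at most one $r$ satisfies $m+1_r\ge0$. The block then has norm at most $T^2/R\le1$.

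This proves (6.1). The second constraint in (1.1) gives the same inequality with the priors exchanged and $\mathbf W_i$ replaced by $\mathbf W_i^\dagger$.

**All labels.** Let $\Gamma=\bigotimes_i\mathbf W_i$, which is a contraction. For $b\in\{0,1\}$, let $\Lambda_b$ be the purified version of $|z\rangle\langle\bot|$, and let $H_b=\Lambda_b+\Lambda_b^\dagger$. Put $B=T(\Lambda_0\Gamma-\Gamma\Lambda_1)$.

The terms of $B$ that belong to different labels have orthogonal ranges. Therefore
$$B^\dagger B\preceq\sum_i\mathbf E_i^\dagger\mathbf E_i\otimes\bigotimes_{j\ne i}\mathbf W_j^\dagger\mathbf W_j\preceq\bigotimes_j\big(\mathbf W_j^\dagger\mathbf W_j+\mathbf E_j^\dagger\mathbf E_j\big)\preceq I .$$
The middle inequality holds because every term in the expansion of the tensor product is positive semidefinite. Exchanging the priors gives $\|\Lambda_1\Gamma^\dagger-\Gamma^\dagger\Lambda_0\|\le1/T$. Taking the adjoint and adding,
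$$\|H_0\Gamma-\Gamma H_1\|\le2/T .$$

Duhamel's formula now gives $\|e^{\mathrm itH_0}\Gamma-\Gamma e^{\mathrm itH_1}\|\le2|t|/T$. The function $e^{-\mathrm i\varphi}-1$ is smooth and compactly supported, so its Fourier transform has a finite first absolute moment. Fourier inversion shows that the purified samplers satisfy
$$\|\mathcal U_0\Gamma-\Gamma\mathcal U_1\|\le\frac C{2T}$$
for a universal constant $C$. The same bound holds for their inverses.

**Progress.** Let $\Psi_0,\Psi_1$ be the joint states of the algorithm of Lemma 6.1 and the purifying registers under the two priors. Initially $\langle\Psi_0,\Gamma\Psi_1\rangle=\mathcal A$. Input-independent operations preserve this number, and each of the $2Q$ uses of the sampler changes it by at most $C/(2T)$.

Let $P_0,P_1$ be the final acceptance probabilities. The operator $\Gamma$ is a contraction that commutes with the final measurement, so
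$$\mathcal A-\frac{CQ}T\le\sqrt{P_0P_1}+\sqrt{(1-P_0)(1-P_1)}\le\sqrt{1-(P_0-P_1)^2}.$$
Illegal draws count as errors. Hence the total error of the original algorithm is at least $1-|P_0-P_1|-O(Q^3/S)$. Letting $S\to\infty$ proves the theorem. ∎
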